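# False Stationary Points of Consistent Smoothing: An Obstruction from Dimension Four On

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin express necessary optimality conditions through limits of gradients of averaged functions. We ask whether a better smoothing, possibly nonlinear, can rid these conditions of false stationary points. Consider limits of smooth functions on $R^n$ with gradient norm between $1$ and $L$. For $n\ge4$ and large $L$, every smoothing scheme that is continuous in the function and locally consistent on smooth data makes every point stationary for a generic function of this class. For $n=2$ we construct such a scheme whose gradients stay away from zero; the case $n=3$ remains open. We also treat homogeneous isolated singularities on a flat feasible set, where the objective is linear on the set and its gradient parallel to the set never vanishes. Consistent smoothing can always avoid a false stationary point there if and only if the set has dimension at most three.

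**Key words:** Necessary Optimality Conditions, Averaged Functions, Mollifier Subgradients, Pseudoisotopy, Harmonic Replacement.

## 1 Introduction

We study optimality conditions obtained by smoothing the problem

$$\text{minimize } F(x) \tag{1}$$

$$\text{subject to } x\in K\subset R^n, \tag{2}$$

where $K$ is compact. Ermoliev, Norkin and Wets [9] replace a possibly discontinuous $F$ by its convolutions $F^k$ with mollifiers and use limits of $\nabla F^k$ as subgradients. Ermoliev and Norkin [8, Theorem 4.1] derive the corresponding necessary condition for (1), (2). For Lipschitz $F$, this condition may hold at a point where the limiting condition $0\in\partial F(x)+N_K(x)$ fails. We call such a stationary point false.

For Lipschitz functions, mollifier subgradients lie between the limiting and the Clarke subdifferentials [17, Theorem 9.67]. Gradient limits of other approximations were studied by Warga [19], Czarnecki and Rifford [6], and Burke, Hoheisel and Kanzow [4]. Gaussian convolution is known to create critical points (Damon [7]). Kornowski and Shamir [13] and Kornowski [12] bound from below the number of oracle calls needed for smoothing. These results leave open whether some nonlinear procedure, with complete knowledge of $F$ and unlimited computation, avoids false stationary points. We prove three results on this question.

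* For every $d\ge4$ there is one semialgebraic Lipschitz function, linear on a $d$-dimensional feasible disc, with a false stationary point for every consistent approximation. For $d=4$ it has six variables. In the same class of homogeneous singularities there is no such example with $d\le3$ (Theorem 4.1).
* Let $n\ge4$ and let $L$ be large. Among limits of smooth functions with $1<|\nabla F|<L$, every stable, locally consistent scheme assigns to a generic function all vectors of norm at most $L$ as subgradients at every point. Yet all limiting subgradients have norm at least $1$ (Theorem 4.2).
* On the same class in the plane, a nonlinear scheme keeps all gradients away from zero (Theorem 5.1). For large $L$, dilations of a given compactly supported mollifier do not (Proposition 5.1).

Lipschitz functions are strongly lower semicontinuous, so the negative results also apply to procedures designed for the discontinuous functions of [8]. These results rest on theorems of Watanabe [20] and Botvinnik and Watanabe [3] about diffeomorphisms of discs. To our knowledge, that theory has not previously been applied to optimality conditions.

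Section 2 defines the functions and schemes. Section 3 develops the obstruction, and Section 4 applies it. Section 5 treats the plane.

## 2 Some classes of functions and smoothing schemes

We write $\mathbf B$ for the closed unit ball, $\partial F$ for the limiting subdifferential and $N_K$ for the limiting normal cone [17].

**Definition 2.1** *A point $x\in K$ is stationary for a sequence $\{F^k\}$ of $C^1$ functions if, for some $x^k\to x$ and along a subsequence, one of the following holds:*

*(i) $-\nabla F^k(x^k)$ converges to a vector of $N_K(x)$;*

*(ii) $|\nabla F^k(x^k)|\to\infty$ and $-\nabla F^k(x^k)/|\nabla F^k(x^k)|$ converges to a vector of $N_K(x)$.*

For averaged functions this is condition (8) of [8].

**Definition 2.2** *For $L>1$, let $\mathcal R^0_L$ be the set of $C^\infty$ functions on $R^n$ with $1<|\nabla F|<L$ everywhere. Let $\mathcal R_L$ be its closure under locally uniform convergence.*

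With this convergence, $\mathcal R_L$ is completely metrizable.

**Proposition 2.1** *Every $F\in\mathcal R_L$ is $L$-Lipschitz, and all limiting subgradients of $F$ and $-F$ have norm at least $1$. For each $t\in R$, the sets $\{F>t\}$ and $\{F<t\}$ are nonempty and connected.*

**Proof.** Let $F_i\to F$ with $F_i\in\mathcal R^0_L$. The Lipschitz bound passes to the limit. The flow $\phi^i_s$ of $\nabla F_i/|\nabla F_i|^2$ has speed at most $1$ and increases $F_i$ at unit rate. By the Arzelà–Ascoli theorem, through each $x$ there is a $1$-Lipschitz curve with $\gamma(0)=x$ and $F(\gamma(s))=F(x)+s$ for all $s\in R$. Hence $F$ is onto, and Fréchet subgradients of $\pm F$ have norm at least $1$. So do their limits.

Suppose $F(x),F(y)>t'>t$. For large $i$, move each point $p$ of the segment $[x,y]$ by $\phi^i$ for time $\max\{t'-F_i(p),0\}$. This gives paths from $x$ to $y$ in $\{F_i\ge t'\}$, all contained in one bounded set. For large $i$ they lie in $\{F>t\}$. The argument for $\{F<t\}$ is the same. $\square$

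**Definition 2.3** *A smoothing scheme is a sequence of maps $S_k:\mathcal R_L\to C^1(R^n)$ with two properties.*

*(S1) Stability. If $F_j\to F$ in $\mathcal R_L$, then for each fixed $k$ we have $S_kF_j\to S_kF$ and $\nabla S_kF_j\to\nabla S_kF$ locally uniformly.*

*(S2) Local consistency. Suppose that $F_j\to F$ in $\mathcal R_L$, and that on a neighborhood of $x$ these functions are $C^\infty$ and converge uniformly with all derivatives. Then $\nabla S_{k_j}F_j(x_j)\to\nabla F(x)$ whenever $k_j\to\infty$ and $x_j\to x$.*

*We denote by $\partial_SF(x)$ the set of cluster points of all sequences $\nabla S_kF(x^k)$ with $x^k\to x$.*

No linearity, invariance or computability is assumed.

**Example 2.1** Averaged functions $S_kF=F*\psi_k$, with $C^1$ mollifiers whose supports shrink to the origin, form a scheme. The formulas $\nabla S_kF=F*\nabla\psi_k=\nabla F*\psi_k$ give (S1) and (S2), respectively. They do so for Gaussian kernels as well.

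**Example 2.2** The Lasry–Lions regularization [14],

$$S_kF(x)=\sup_y\inf_w\{F(w)+k|w-y|^2-2k|y-x|^2\},$$

is a nonlinear scheme. Its value depends monotonically on the restriction of $F$ to $x+(2L/k)\mathbf B$, and it commutes with translations and with addition of constants. Its gradient has a Lipschitz constant depending only on $k$. These facts give (S1). They also place $\nabla S_kF(x)$ in the closed convex hull of the gradients of $F$ on $x+(3L/k)\mathbf B$, which gives (S2).

## 3 Families of functions without critical points

Let $D^m$ be the closed unit ball of $R^m$, with boundary $S^{m-1}$.

**Definition 3.1** *A regular family on $R^d$ over a compact set $Z$ is a continuous function $f:R^d\times Z\to R$ such that $\nabla_xf$ is continuous and nowhere zero, and, for some radius $\rho$, $f(x,z)=x_d$ whenever $|x|\ge\rho$. A regular family over $S^{m-1}$ is fillable if it extends to a regular family over $D^m$.*

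A homotopy is a regular family over $S^{m-1}\times[0,1]$. Homotopies preserve fillability. In particular, the rescaling

$$f(x,z)\longmapsto\sigma f(x/\sigma,z),\qquad 0<\sigma\le1, \tag{3}$$

makes the radius as small as desired without affecting fillability.

Put $P=D^{d-1}\times[-1,1]$. The pseudoisotopy group $\mathcal C(D^{d-1})$ consists of the $C^\infty$ diffeomorphisms of $P$ that are the identity near the bottom and the lateral boundary. We use the following known results.

**Theorem 3.1** *(a) (Smale [18], Hatcher [10]). For $d\le3$, the group $\mathcal C(D^{d-1})$ is weakly contractible.*

*(b) (Watanabe [20], Botvinnik and Watanabe [3]). For $d\ge4$ and $m=\max\{2,2d-8\}$, we have $\pi_{m-1}\mathcal C(D^{d-1})\ne0$.*

To match these statements with the sources, use the fibration

$$\mathrm{Diff}_\partial(D^d)\to\mathcal C(D^{d-1})\to\mathrm{Diff}_\partial(D^{d-1}).$$

The groups $\mathrm{Diff}_\partial(D^j)$ are contractible for $j\le3$, which gives (a). Together with $\pi_1\mathrm{Diff}_\partial(D^4)\ne0$ [20, Theorem 1.1 and Proposition 2.1], this also gives (b) for $d=4$. For $d\ge5$, part (b) is [3, Corollary 1.6] with $k=2$. The two graph spaces in that corollary are nonzero: the even one by [20, Proposition 2.1], and the odd one because the $\mathfrak{so}_3$ weight system [1] is nonzero on the tetrahedron.

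The next lemma is Cerf's description of pseudoisotopies by functions [5], adapted to Definition 3.1.

**Lemma 3.1** *All regular families on $R^d$ over $S^{m-1}$ are fillable if and only if $\pi_{m-1}\mathcal C(D^{d-1})$ is trivial.*

**Proof.** Let $\mathcal E$ be the space of $C^\infty$ functions on $P$ that have no critical points and equal $x_d$ near $\partial P$. Up to weak homotopy equivalence, we may require pseudoisotopies to have product form near the top. Such a map $h$ determines a function $f=x_d\circ h^{-1}\in\mathcal E$ and a vector field $X=h_*e_d$, with $\langle\nabla f,X\rangle=1$ everywhere and $X=e_d$ near $\partial P$. Conversely, for any such pair $(f,X)$, the flow of $X$ from the bottom defines $h$. For given $f$, the admissible fields form a convex set containing $\nabla f/|\nabla f|^2$. Hence $\mathcal E$ and $\mathcal C(D^{d-1})$ are weakly equivalent.

Rescaling (3), followed by convolution in $x$ with a narrow even smooth kernel, deforms any regular family into a continuous family in $\mathcal E$. If the family was already in $\mathcal E$, the deformation stays there. Applying this over $S^{m-1}$ and over $D^m$ proves the lemma. $\square$

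For $d\ge4$, take $m$ as in Theorem 3.1(b) and a non-fillable family $f_0$ of radius $1/2$. We first improve its regularity. Let $\omega(x)$ be either $\max\{1-|x|^2,0\}^2$ or a nonnegative $C^\infty$ function that is positive exactly for $|x|<1$. Extend $(f_0-x_d)/\omega$ by zero. On $\mathbf B\times S^{m-1}$, approximate it uniformly, together with its $x$-gradient, by a polynomial $q(x,z)$. For a close approximation, $f=x_d+\omega q$ is linearly homotopic to $f_0$.

Thus there is a non-fillable family $f$ of radius $1$ that is, as we choose, either jointly $C^1$ and semialgebraic or jointly $C^\infty$. Put

$$a=\min|\nabla_xf|,\qquad b=\max|\nabla_xf|,\qquad 0<a\le1\le b.$$

As in the Alexander trick, define on $R^d\times R^m$

$$\Phi(x,z)=|z|\,f\!\left(\frac{x}{|z|},\frac{z}{|z|}\right)\quad(z\ne0),\qquad \Phi(x,0)=x_d. \tag{4}$$

Then $\Phi=x_d$ for $|x|\ge|z|$, so $\Phi$ is as smooth as $f$ away from the origin. It is positively homogeneous, hence Lipschitz, and $a\le|\nabla_x\Phi|\le b$ everywhere. Set

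$$Q=\{|x|\le3,\ |z|\le1\},\qquad Q_0=\{(x,z)\in Q:\ |x|\ge2\ \text{ or }\ |z|=1\}.$$

**Lemma 3.2** *Let $g_k$ and $\nabla_xg_k$ be continuous on $R^d\times D^m$, and let $\nabla_xg_k\to\nabla_x\Phi$ uniformly on $Q_0$. If $|p|<a$, then for all large $k$ the equation $\nabla_xg_k=p$ has a solution in $Q$.*

**Proof.** Subtracting a continuous function of $z$, we may assume $g_k(3e_d,z)=3$. Each section of $Q_0$ at fixed $z$ is a shell or a ball, in which every point is joined to $3e_d$ by a path of bounded length. Therefore $g_k\to\Phi$ uniformly on $Q_0$.

Take a smooth $\chi(x)$ equal to $1$ for $|x|\le2$ and to $0$ for $|x|\ge3$. Put

$$h_k=\chi g_k+(1-\chi)x_d=\Phi+\chi(g_k-\Phi).$$

For all large $k$,

$$|\nabla_xh_k-\nabla_x\Phi|<a-|p|\quad\text{on }Q_0. \tag{5}$$

Fix such a $k$ and suppose that $\nabla_xg_k\ne p$ throughout $Q$. By (5), $\nabla_xh_k\ne p$ on all of $R^d\times D^m$. Also by (5), for $|z|=1$ and $0\le\tau\le1$ the $x$-gradient of $(1-\tau)f+\tau h_k$ avoids $p$.

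For $|v|<1$, let $A_v$ be the inverse of the linear map $x\mapsto x-\langle v,x\rangle e_d$, and define

$$T_vh(x,z)=h(A_vx,z)-\langle v,A_vx\rangle .$$

If $h=x_d$ for large $|x|$ and $\nabla_xh$ avoids $v$, then $T_vh$ is a regular family. Over $S^{m-1}$, the homotopies

$$T_{\tau p}f\qquad\text{and}\qquad T_p\big((1-\tau)f+\tau h_k\big),\qquad 0\le\tau\le1,$$

join $f$ to the restriction of $T_ph_k$. Since $T_ph_k$ is regular over $D^m$, the family $f$ is fillable. This is a contradiction. $\square$

## 4 Necessary optimality conditions

We begin with a single constrained problem, for which the approximation may be tailored to the objective. Let

$$K=\{(x,0)\in R^d\times R^m:\ |x|\le1\},\qquad N_K(0)=\{0\}\times R^m .$$

**Definition 4.1** *The class $\mathcal H(d,m)$ consists of the functions $F(x,z)$ that are positively homogeneous of degree one, satisfy $F(x,0)=x_d$, and are $C^1$ with $\nabla_xF\ne0$ away from the origin. A consistent approximation of $F$ is a sequence of $C^1$ functions such that $F^k\to F$ locally uniformly, and $\nabla F^k\to\nabla F$ locally uniformly away from the origin.*

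By homogeneity, $|\nabla_xF|$ is bounded away from zero. Any Fréchet subgradient at the origin has $x$-component $e_d$. Hence $0\notin\partial F(0)+N_K(0)$ for every $F\in\mathcal H(d,m)$.

**Theorem 4.1** *(a) Let $d\le3$ and $m\ge1$. Every $F\in\mathcal H(d,m)$ has a consistent approximation for which the origin is not stationary on $K$.*

*(b) Let $d\ge4$ and $m=\max\{2,2d-8\}$. There is a semialgebraic $F\in\mathcal H(d,m)$ such that the origin is stationary on $K$ for every consistent approximation of $F$.*

**Proof.** (a) Since $F$ is Lipschitz, $F-x_d$ is bounded for $|z|\le3$. By homogeneity, $\nabla_xF\to e_d$ as $|x|\to\infty$, uniformly for $|z|\le3$.

Choose smooth cutoffs $\alpha(x)$ and $\beta(z)$ with values in $[0,1]$. Let $\alpha=1$ for $1\le|x|\le3$, with support in $1/2\le|x|\le4$. Let $\beta=1$ for $|z|\le2$, with support in $|z|\le3$. Put

$$F_1=F-\alpha(x/\rho)\beta(z)(F-x_d).$$

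On the support of the cutoff,

$$|\nabla_xF_1-e_d|\le|\nabla_xF-e_d|+O(1/\rho).$$

Fix $\rho$ so large that the right side is less than $1$ there. Then $\nabla_xF_1\ne0$ away from the origin.

For $1/2\le|z|\le2$, define $g=F_1$ when $|x|\le3\rho$ and $g=x_d$ when $|x|\ge\rho$. The definitions agree on the overlap and give a regular family. By Theorem 3.1(a) and Lemma 3.1, it extends to a regular family $g$ over $|z|\le2$. Inserting the homotopy (3) before a rescaled filling keeps its radius equal to $\rho$.

Take a smooth cutoff $\gamma(z)$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge3/2$. For a sufficiently narrow even smooth mollifier $\varphi$ on $R^{d+m}$, the function

$$\tilde g=g+\gamma(z)(g*\varphi-g)$$

is jointly $C^1$ and has $\nabla_x\tilde g\ne0$. It equals $x_d$ for $|x|\ge2\rho$ and equals $g$ for $|z|\ge3/2$.

Let $G=\tilde g$ on $\{|x|\le3\rho,\ |z|\le2\}$ and $G=F_1$ elsewhere. Then $G$ is $C^1$, coincides with $F$ outside a compact set, and has $\nabla_xG\ne0$. Hence $|\nabla_xG|\ge c>0$ and $|\nabla G|\le C$. The functions $F^k(x,z)=G(kx,kz)/k$ form a consistent approximation with the same bounds. These bounds exclude both cases of Definition 2.1.

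(b) Take the semialgebraic version of $F=\Phi$. For fixed $r>0$, apply Lemma 3.2 with $p=0$ to $g_k(x,z)=F^k(rx,rz)/r$. It shows that $\nabla_xF^k$ vanishes somewhere in $rQ$ for all large $k$. Letting $r\downarrow0$ slowly, we find $w^k\to0$ with $-\nabla F^k(w^k)\in N_K(0)$ for all large $k$. A subsequence satisfies (i) or (ii) of Definition 2.1. $\square$

We now turn to $\mathcal R_L$. By definition, each of its members has smooth approximations with gradient norm greater than $1$. We show that for $n\ge4$ and large $L$ no scheme can keep any positive lower bound.

**Lemma 4.1** *Let $n\ge2$, $F\in\mathcal R^0_L$ and $1<|q|<L$, and let $U$ be an open ball. There is $G\in\mathcal R^0_L$ that equals $F$ outside $U$ and is affine with gradient $q$ on some ball in $U$.*

**Proof.** Fix $y\in U$ and a smooth $\chi$ supported in $\mathbf B$ and equal to $1$ on $\frac12\mathbf B$. Let $\ell$ be the affine tangent to $F$ at $y$. Adding $\chi((x-y)/r)(\ell-F)$ changes the gradient by $O(r)$. For small $r$, this makes the function affine near $y$ and keeps it in $\mathcal R^0_L$.

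Suppose a function is affine on $y+r\mathbf B$. Adding $\chi((x-y)/r)\langle v,x-y\rangle$ changes its gradient by exactly $v$ on $y+\frac r2\mathbf B$. Elsewhere in $y+r\mathbf B$ the change is at most $C|v|$, with $C$ independent of $r$. Join $\nabla F(y)$ to $q$ by a path in $\{1<|p|<L\}$. Follow it in finitely many sufficiently small steps $v$, halving $r$ at each step. $\square$

**Theorem 4.2** *For every $n\ge4$ there is $L_n$ with the following property. If $L\ge L_n$ and $\{S_k\}$ is any smoothing scheme on $\mathcal R_L$, then all $F$ in a dense $G_\delta$ subset of $\mathcal R_L$ satisfy*

$$\partial_SF(x)\supseteq L\mathbf B\qquad\text{for all }x\in R^n. \tag{6}$$

*For these $F$, every point of every compact set $K$ is stationary for $\{S_kF\}$.*

**Proof.** Take the $C^\infty$ version of (4) with $d=n$. Put $\lambda=2/a$ and $L_n=\lambda b+1$. For an open ball $U$, a vector $|p|<L$ and an integer $j\ge1$, define

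$$\mathcal O(U,p,j)=\{F\in\mathcal R_L:\ |\nabla S_kF(x)-p|<1/j\ \text{ for some }k\ge j,\ x\in U\}.$$

This set is open by (S1). To prove it dense, it suffices to move any $F\in\mathcal R^0_L$ into it by a change inside $U$. Indeed, such a change has size at most $2L\operatorname{diam}U$, and $U$ may first be shrunk.

If $1<|p|<L$, apply Lemma 4.1 with $q=p$ and then (S2).

If $|p|\le1$, apply Lemma 4.1 with $q=\lambda e_n$. The resulting $G$ has gradient $\lambda e_n$ on some ball $y+4r\mathbf B\subset U$. For $z\in D^m$ define

$$G_z(y+r\xi)=G(y+r\xi)+\lambda r\big(\Phi(\xi,z)-\xi_n\big),\qquad \xi\in R^n. \tag{7}$$

Each $G_z$ is $C^\infty$, including $G_0=G$, and equals $G$ for $|\xi|\ge1$. For $|\xi|\le4$ its gradient is $\lambda\nabla_x\Phi(\xi,z)$, whose norm lies in $[2,\lambda b]$. Thus $z\mapsto G_z$ is a continuous map from $D^m$ into $\mathcal R^0_L$. By (S1), the functions

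$$g_k(\xi,z)=\frac{1}{\lambda r}\,S_kG_z(y+r\xi)$$

and their $\xi$-gradients are continuous.

Let $(\xi_i,z_i)\to(\xi,z)$ in $Q_0$. Since $\Phi$ is $C^\infty$ near $Q_0$, the functions $G_{z_i}$ converge to $G_z$ with all derivatives near $y+r\xi$. By (S2),

$$\nabla_\xi g_{k_i}(\xi_i,z_i)\to\nabla_x\Phi(\xi,z)\qquad\text{whenever }k_i\to\infty.$$

As $Q_0$ is compact, $\nabla_\xi g_k\to\nabla_x\Phi$ uniformly on $Q_0$. Moreover, $|p/\lambda|<a$. For every large $k$, Lemma 3.2 therefore gives $z\in D^m$ and $x\in U$ with $\nabla S_kG_z(x)=p$. This proves density.

Intersect the sets $\mathcal O(U,p,j)$ over rational balls $U$, rational vectors $p$ and all $j$. By Baire's theorem, the intersection is a dense $G_\delta$. For $F$ in it, any $x\in R^n$ and any $p\in L\mathbf B$, we can choose $k_1<k_2<\dots$ and $x_i\to x$ with $\nabla S_{k_i}F(x_i)\to p$. This is (6). The last assertion follows from $0\in N_K(x)$. $\square$

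**Remark.** The Clarke subdifferential of $F\in\mathcal R_L$ lies in $L\mathbf B$. So for the functions in Theorem 4.2, the scheme excludes no Clarke subgradient, whereas the limiting condition excludes every interior point of $K$ by Proposition 2.1. The use of Baire category follows Borwein and Wang [2], who showed that generic Lipschitz functions have maximal Clarke subdifferentials. Here the density step requires Lemma 3.2, and the next section shows that the conclusion is false in the plane.

## 5 On smoothing procedures in the plane

Ordinary averaging already fails in two variables.

**Proposition 5.1** *Let $n\ge2$, let $\psi$ be a $C^1$ mollifier supported in $\mathbf B$, and let $S_kF=F*\theta_k^{-n}\psi(\cdot/\theta_k)$ with $\theta_k\downarrow0$. If $L$ is large enough, depending on $\psi$, then all $F$ in a dense $G_\delta$ subset of $\mathcal R_L$ satisfy $0\in\partial_SF(x)$ for every $x$.*

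**Proof.** Cover $3\mathbf B$, except for a set of measure at most $\eta$, by finitely many disjoint closed balls, each lying in $\{|x|<1\}$ or in $\{1<|x|<3\}$. Since $n\ge2$, some diffeomorphism $h$, equal to the identity outside $4\mathbf B$, carries the balls of the first kind into $\{x_n<0\}$ and the others into $\{x_n>1\}$. To obtain it, contract each ball towards its center and then move the centers.

The last component $f$ of $h$ has no critical points and satisfies $|f|\le4$ on $4\mathbf B$. Hence

$$f*\psi(0)\le4\eta\max\psi,\qquad f*\psi(x)\ge1-5\eta\max\psi\quad(|x|=2).$$

For small $\eta$, the function $f*\psi$ has a local minimum in $\{|x|<2\}$.

Choose $\lambda$ and $L$ with $1<\lambda|\nabla f|<L$. In (7), replace $\Phi(\xi,z)$ by $f(\xi)$ and $r$ by $\theta_k$, with $k$ large. The $k$-th average of the resulting function has a critical point in $U$. Thus every $\mathcal O(U,0,j)$ is dense, and Baire's theorem applies as before. $\square$

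A better procedure replaces the function by harmonic functions between its level curves. This device was used for Sobolev approximation by Ntalampekos [15], following Iwaniec, Kovalev and Onninen [11]. We need in addition continuity in $F$ and a uniform lower bound on the gradient.

**Definition 5.1** *A continuous function $w$ on $R^2$ is simple if it has no local extrema and all sets $\{w>t\}$, $\{w<t\}$, $t\in R$, are nonempty and connected. Its harmonic replacement $Hw$ equals $w$ where $w$ is an integer. On each set $\Omega_j=\{j<w<j+1\}$, $j\in\mathbb Z$, it is the bounded harmonic function with boundary values $w$.*

Every $F\in\mathcal R_L$ is simple by Proposition 2.1.

We check that $H$ is well defined. If $w(x)=j$, then $\{w>j\}$ and $\{w<j\}$ are connected unbounded sets with $x$ in their closures. Hence $\{w=j\}$ meets every circle centered at $x$. For an open set whose complement has this property, Beurling's projection theorem [16, Section 4.5] bounds the harmonic measure of the circle of radius $r$, seen from $y$ inside it, by $C(|y-x|/r)^{1/2}$. Thus all boundary points of $\Omega_j$ are regular, and

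$$|Hw(y)-j|\le C(|y-x|/r)^{1/2}\quad\text{on }x+r\mathbf B, \tag{8}$$

provided that $|w-j|<1$ on this disc. Uniqueness follows from the maximum principle for bounded harmonic functions. That principle holds on every open plane set whose complement has an interior point [16, Section 3.6].

**Lemma 5.1** *If $w$ is simple, then $Hw$ is simple, and on each $\Omega_j$ we have $j<Hw<j+1$ and $\nabla Hw\ne0$. The map $H$ is continuous on simple functions for locally uniform convergence.*

**Proof.** Let $u=Hw$ and let $W$ be a component of $\Omega_j$. If $w=j$ on all of $\partial W$, then $W$ is a proper open and closed subset of $\{w>j\}$, which is impossible. Likewise, $w$ cannot equal $j+1$ on all of $\partial W$. Thus $u$ is nonconstant on $W$, and $j<u<j+1$ there. It follows that $u-j$ and $w-j$ have the same sign for each integer $j$, and that $u$ has no local extrema.

Let $j<t<j+1$. A component of $\{u>t\}$ that misses $\{w>j+1\}$ lies in $\Omega_j$, because $w$ has no local maxima. On such a component, $u$ is bounded and harmonic with boundary value $t$, contrary to the maximum principle. Hence $\{u>t\}$ is connected. So is $\{u<t\}$, and $u$ is simple.

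At a critical point of $u$ in $\Omega_j$, with value $t$, the sign of $u-t$ alternates in at least four sectors. Join two positive sectors within $\{u>t\}$ and close the arc through the critical point. The resulting Jordan curve separates two negative sectors. This contradicts the connectedness of $\{u<t\}$.

Finally, let $w_i\to w$, all functions being simple. Since $|Hw_i-w_i|\le1$, the sequence $Hw_i$ is locally bounded. Near a point where $w\notin\mathbb Z$, its terms are eventually harmonic, and so it is equicontinuous. If $w(x)=j\in\mathbb Z$, there are $x_i\to x$ with $w_i(x_i)=j$, because $x$ is not a local extremum. Estimate (8) at $x_i$, with a common $r$, gives equicontinuity at $x$ and $Hw_i(x)\to j$. Every subsequential limit therefore solves the Dirichlet problems that define $Hw$. $\square$

**Theorem 5.1** *Let $n=2$ and $L>1$. There are a smoothing scheme on $\mathcal R_L$ and constants $c,C>0$ such that, for all $F$ and $k$,*

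$$|S_kF-F|\le C/k,\qquad c\le|\nabla S_kF|\le C\qquad\text{on }R^2.$$

*In particular, no interior point of a feasible set is stationary for $\{S_kF\}$.*

**Proof.** For $F\in\mathcal R_L$ put

$$u=HF,\qquad v=H(u-\tfrac12)+\tfrac12 .$$

The map $F\mapsto v$ is continuous, commutes with translations and with addition of integers, and fixes affine functions. Also $|v-F|\le2$. By Lemma 5.1, $v$ is harmonic with nonzero gradient outside $\Gamma=u^{-1}(\mathbb Z+\frac12)$, and $u$ is harmonic with nonzero gradient near $\Gamma$.

We claim that for each $F_0\in\mathcal R_L$ there are $r,c>0$ and a unit vector $e$ such that, for all $F$ near $F_0$, the function $v$ is Lipschitz on $r\mathbf B$ and

$$\langle\nabla v,e\rangle\ge c\quad\text{almost everywhere on }r\mathbf B. \tag{9}$$

Mark the objects belonging to $F_0$ by the subscript $0$. If $0\notin\Gamma_0$, take $e$ along $\nabla v_0(0)$. The claim then follows because uniform convergence of harmonic functions implies local convergence of their gradients.

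Suppose instead that $u_0(0)=t\in\mathbb Z+\frac12$. For $F$ near $F_0$, write $u-t=\operatorname{Im}\zeta$ on a fixed small disc, with $\zeta$ holomorphic and $\operatorname{Re}\zeta(0)=0$. Since $\zeta_0(0)=0$ and $\zeta_0'(0)\ne0$, the local inverses $\zeta^{-1}$ exist on a common disc about $0$ and depend continuously on $F$.

The function $v\circ\zeta^{-1}-t$ vanishes on the real diameter. It is harmonic and positive above the diameter, and harmonic and negative below it. By Schwarz reflection, its two halves extend to harmonic functions $V_+$ and $V_-$ on the disc, which depend continuously on $F$. By Hopf's lemma, their gradients at $0$ are positive multiples of $e_2$.

On the two sides of $\Gamma$ we thus have $v-t=V_\pm\circ\zeta$. For $F=F_0$, the gradients of both functions at the origin are positive multiples of $\nabla u_0(0)$. Taking $e$ along $\nabla u_0(0)$ proves (9) by continuity.

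The set $\mathcal X=\{F\in\mathcal R_L:\ 0\le F(0)\le1\}$ is compact. A finite cover gives common values $r\le1$ and $c$ in (9) for all $F\in\mathcal X$, with $e$ depending on $F$. Fix an even smooth mollifier $\psi$ supported in $r\mathbf B$, and put $SF=v*\psi$. Then $|\nabla SF(0)|\ge c$ on $\mathcal X$. Translating and adding integers extends this bound to all points and all $F\in\mathcal R_L$. Since $|v-F|\le2$, we also have

$$|SF-F|\le2+L,\qquad |\nabla SF|\le L+2\|\nabla\psi\|_{L^1}.$$

Define

$$S_kF(x)=k^{-1}S[kF(\cdot/k)](kx).$$

The stated bounds and (S1) follow. For sequences as in (S2), we have $\nabla S_{k_j}F_j(x_j)=\nabla S\tilde F_j(0)$, where

$$\tilde F_j(y)=k_jF_j(x_j+y/k_j)-\lfloor k_jF_j(x_j)\rfloor .$$

These functions lie in $\mathcal X$, and each of their cluster points is affine with gradient $\nabla F(x)$. The map $S$ is continuous into $C^1$ and fixes affine functions. Hence $\nabla S\tilde F_j(0)\to\nabla F(x)$, which is (S2). $\square$

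The dimension threshold in Theorem 4.1 is exact. For schemes, Theorems 4.2 and 5.1 leave the case $n=3$ open. The obstruction of Section 3 vanishes there, but the proof of Lemma 5.1 is specific to the plane.
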